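\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{^{\dagger}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{remark}{Remark}

\title{\textbf{Primal--dual regularization with positive operators: the optimal number of operator evaluations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the standard source condition, primal--dual methods solve a linear inverse problem with noise level $\delta$ up to a Bregman error $O(\delta)$. They use $O(\delta^{-1})$ evaluations of the forward operator and its adjoint if the penalty is convex, and $O(\delta^{-1/2})$ if it is strongly convex. We show that a randomized method lowers these counts to $\delta^{-2/3}$ and $\delta^{-1/3}$, up to logarithmic factors, whenever the operator preserves nonnegativity. The result holds with high probability, for every such penalty, and for both Morozov and equality constrained regularization. It covers matrices, as well as operators between $L^2$ spaces with a known, sufficiently fine piecewise constant discretization, whose size enters only through its logarithm. Only operator evaluations are counted, and auxiliary convex problems that do not involve the operator are assumed to be solved exactly. The main tool is that a nonnegative matrix of any rank can be recovered with relative spectral error $\eta$ from $\eta^{-2}$ matrix--vector products, again up to logarithms. We prove that the new exponents are optimal and that both ingredients are needed. Deterministic methods for nonnegative matrices, and randomized methods for general matrices, cannot improve on the classical counts.
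\end{abstract}

\section{Introduction}

Many tasks in imaging amount to finding an element $u\de$ of a Hilbert space $X$ from a perturbed version $f^\delta$ of its image under a bounded linear operator $K\colon X\to Y$,
\begin{equation}\label{eq:ip}
Ku\de=f,\qquad \|f-f^\delta\|\le\delta .
\end{equation}
Such problems are usually ill-posed, and one stabilizes them by a convex penalty $R$ that encodes prior knowledge \cite{EHN,BB}. Two common formulations are
\begin{equation}\label{eq:two}
\inf_{u\in X}R(u)\ \text{ such that }\ Ku=f^\delta,
\qquad\quad
\inf_{u\in X}R(u)\ \text{ such that }\ \|Ku-f^\delta\|\le\delta .
\end{equation}
The first one is regularized by stopping an iterative solver early. The second one is Morozov regularization \cite{GHS}. If $u\de$ satisfies a source condition, the benchmark accuracy is a Bregman distance of order $\delta$ \cite{BO}.

Primal--dual splitting methods \cite{CP,Condat,Vu} suit both formulations, since they access $K$ only through one evaluation of $K$ and one of $K^*$ per iteration. Molinari, Massias, Rosasco and Villa \cite{MMRV} showed that, for the equality constraint, $O(\delta^{-1})$ iterations give the benchmark accuracy. Mirciu, Benning and Resmerita \cite{MBR} obtained this count for the Condat--V\~u algorithm in both formulations. They also proved that the accelerated primal--dual hybrid gradient (PDHG) method needs only $O(\delta^{-1/2})$ iterations when $R$ is strongly convex. When an evaluation of $K$ is an expensive simulation, these counts determine the cost of the reconstruction, and one would like to know whether they can be lowered.

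The classical lower bounds suggest that they cannot. Nemirovsky \cite{Nem} proved that Krylov methods are essentially optimal for linear equations, and Ouyang and Xu \cite{OX} proved corresponding bounds for bilinear saddle-point problems. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} gave a lower bound for randomized methods in linear regression. However, the hard operators in these works are arbitrarily rotated or Gaussian matrices. Blurring operators, the Radon transform, the heat semigroup and the spectral mixing operator used in \cite{MBR} have a property that such matrices lack: they are \emph{positive}, that is, they map nonnegative functions to nonnegative functions. We show that this property alone changes the exponents.

Several earlier works are close to ours. Randomized low-rank preconditioners \cite{HMT,FTU} save evaluations when the singular values of $K$ decay quickly, whereas we assume no rate of decay. Entrywise sampling \cite{AM,BKKS} yields spectral approximations and preconditioners, but it requires access to the entries of the matrix. Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLMSST} recover graph Laplacians and related matrices from matrix--vector products by combining a spectral potential, random sketches and semidefinite programming. This is the closest precursor of Section~\ref{sect:learn} that we know. What is new there is the class of all nonnegative matrices together with the optimal dependence on the accuracy. Finally, the exponent $2/3$ has recently been found for matrix games in which at least one player moves on a simplex. See Kornowski and Shamir \cite{KS} for lower bounds, and Karmarkar, O'Carroll and Sidford \cite{KOS} for deterministic methods that build a model of the matrix. Those results use bounds on the entries or on the rows of the matrix that are tied to the simplex geometry. In our Hilbert space setting, no deterministic method can attain that exponent.

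\subsection{Contributions}

We normalize the problem so that $K$, $u\de$ and the source element have norm at most one. Let $\gamma\in[0,1]$ be a modulus of strong convexity of $R$, with $\gamma=0$ for a merely convex penalty, and set
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{1}{\delta\max\{\gamma,\delta\}} .
\end{equation}
The two counts in \cite{MBR} are the cases $\gamma=0$ and $\gamma=1$ of $\Lambda^{1/2}$.

Firstly, we show that a matrix whose entrywise absolute value has norm at most one can be recovered with spectral error $\eta$ from $\eta^{-2}$ evaluations, with high probability and up to logarithmic factors (Theorem~\ref{th:learn}). Secondly, we use the recovered operator inside a primal--dual algorithm. For positive operators, this gives the benchmark accuracy with $\Lambda^{1/3}$ evaluations, up to factors that are logarithmic in $\Lambda$, in the size of the discretization and in the failure probability (Theorem~\ref{th:main}). Thirdly, we prove matching lower bounds (Theorem~\ref{th:lower}). Table~\ref{tab:summary} shows the resulting picture.

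\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & deterministic methods & randomized methods\\ \hline
all matrices & $\Lambda^{1/2}$ & $\Lambda^{1/2}$\\
nonnegative matrices & $\Lambda^{1/2}$ & $\Lambda^{1/3}$, up to powers of $\log\Lambda$
\end{tabular}
\caption{Order of the worst-case number of evaluations of $K$ and $K^*$ needed for a Bregman error $O(\delta)$ under \ref{A1}--\ref{A3}, for $K\in\R^{m\times d}$ with $m+d\le\Lambda$.}
\label{tab:summary}
\end{table}

These are statements about operator evaluations. Our method also solves semidefinite programs and saddle-point problems that involve only known quantities. We assume that these are solved exactly, and we make no claim about the total running time.

\subsection{Outline}

Section~\ref{sect:prelim} collects the assumptions and some known inequalities. Section~\ref{sect:learn} treats the recovery of positive operators, and Section~\ref{sect:pd} analyzes a primal--dual algorithm that exploits an approximation of $K$. Section~\ref{sect:particular} specializes this algorithm to the two formulations in \eqref{eq:two} and contains the main upper bound. The lower bounds are proved in Section~\ref{sect:lower}.

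\section{Preliminaries}\label{sect:prelim}

We work with the following assumptions.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} $X=L^2(\Omega)$ and $Y=L^2(\Gamma)$ are real spaces over $\sigma$-finite measure spaces, and $K\colon X\to Y$ is linear with $\|K\|\le1$. Counting measures give $X=\R^d$ and $Y=\R^m$.
\item\label{A2} $R\colon X\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $R-\frac\gamma2\|\cdot\|^2$ is convex for a given $\gamma\in[0,1]$.
\item\label{A3} Relation \eqref{eq:ip} holds with $\delta\in(0,1]$. Moreover, $-K^*v\de\in\partial R(u\de)$ for some $v\de\in Y$, and $\|u\de\|\le1$, $\|v\de\|\le1$.
\end{enumerate}
The three bounds by one can be achieved by rescaling the unknown, the data and the penalty. A smooth term in the penalty, as in \cite{MBR}, is regarded as a part of $R$. Errors are measured by the Bregman distance
\[
D_R(u,u\de):=R(u)-R(u\de)+\langle v\de,Ku-f\rangle\ \ge\ \frac\gamma2\|u-u\de\|^2 .
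\]

The faster method needs two more assumptions. The second one refers to an accuracy $\eta\in(0,1]$.
\begin{enumerate}[start=4,label={(A\arabic*)}]
\item\label{A4} There is a positive operator $K_0\colon X\to Y$ with $\|K_0\|\le1$ such that $|Ku|\le K_0|u|$ for all $u\in X$.
\item\label{A5} We know two nonempty finite families of disjoint sets of finite positive measure, one in $\Omega$ and one in $\Gamma$, with $\ell$ sets in total. The orthogonal projections $\Pi_\Omega,\Pi_\Gamma$ onto the corresponding step functions satisfy $\|K-\Pi_\Gamma K\Pi_\Omega\|\le\eta/2$.
\end{enumerate}
The operator $K_0$ need not be known, and every positive $K$ satisfies \ref{A4} with $K_0=K$. For matrices, \ref{A5} holds with $\ell=m+d$ for every $\eta$. If $\Omega$ and $\Gamma$ are cubes and both $K$ and $K^*$ map $L^2$ into some $H^s$, $s\in(0,1]$, with known bounds, then uniform grids of width proportional to $\eta^{1/s}$ satisfy \ref{A5}. In that case $\log\ell=O(\log(2/\eta))$.

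A \emph{method} is given the spaces, $R$, $\gamma$, $f^\delta$ and $\delta$. It learns about $K$ through \emph{evaluations} $u\mapsto Ku$ and $v\mapsto K^*v$ at arguments that it chooses adaptively. All other computations are free. A randomized method may also use random variables independent of $K$, and its rules are assumed to be measurable.

For a matrix $B$, we denote by $|B|$ the entrywise absolute value, by $\|B\|$ the spectral norm, by $\|B\|_F$ the Frobenius norm and by $B^+$ the pseudoinverse. The map $B\mapsto\||B|\|$ is a norm that dominates $\|B\|$. The Schatten norm $\|B\|_{2p}$ is the $\ell^{2p}$ norm of the singular values. For $p\in\mathbb N$ it satisfies H\"older's inequality \cite[Chapter IV]{Bhatia},
\begin{equation}\label{eq:holder}
|\tr(B_1\cdots B_{2p})|\le\|B_1\|_{2p}\cdots\|B_{2p}\|_{2p}.
\end{equation}
We also need three facts about Gaussian matrices. A matrix is called standard Gaussian if its entries are independent $N(0,1)$ variables.

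\begin{lemma}\label{lem:gauss}
\begin{enumerate}[label=(\alph*)]
\item Let $G\in\R^{\ell\times s}$ have independent $N(0,1/s)$ entries, and fix $x,y\in\R^\ell$ and $\varepsilon\in(0,1)$. Then $|x^\top(I-GG^\top)y|\le\varepsilon\|x\|\|y\|$ with probability at least $1-4e^{-s\varepsilon^2/8}$.
\item If $A\in\R^{(N-r)\times N}$ is standard Gaussian and $2\le r\le N-2$, then $\mathbb E\|A^+\|_F^2=\frac{N-r}{r-1}$, and $\|A\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$.
\end{enumerate}
\end{lemma}

For unit vectors, part (a) follows by polarization from the bound $\mathbb P(|\chi_s^2/s-1|\ge\varepsilon)\le2e^{-s\varepsilon^2/8}$, applied to $\|G^\top(x\pm y)\|^2$; see \cite[Chapter 2]{Wain}. For part (b), see \cite[Section 10]{HMT} and \cite[Chapter 6]{Wain}.

\section{Recovering a positive operator from few evaluations}\label{sect:learn}

Let $K\in\R^{m\times d}$ satisfy $\||K|\|\le1$, and put $\ell=m+d$. It is convenient to work with
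\[
\widehat K:=\begin{pmatrix}0&K\\K^\top&0\end{pmatrix}\in\mathcal S:=\{B\in\R^{\ell\times\ell}: B=B^\top,\ \||B|\|\le1\}.
\]
A product with $\widehat K$ costs two evaluations. Given an accuracy $\eta\in(0,1]$ and a failure probability $\zeta\in(0,1)$, we set
\[
p=\lceil\log_2\ell\rceil,\qquad \varepsilon=\frac{\eta}{15},\qquad
t_*=\Big\lceil20p\ln\frac2\eta\Big\rceil,\qquad
s=\Big\lceil\frac8{\varepsilon^2}\ln\frac{4\ell^2t_*}{\zeta}\Big\rceil .
\]

The algorithm below probes $\widehat K$ in random directions that are biased towards the largest current errors. It then moves towards the nearest element of $\mathcal S$ that reproduces the answers.

\begin{algorithm}[H]
\caption{Recovery of a matrix with $\||K|\|\le1$}
\label{alg:learn}
\begin{algorithmic}[1]
\State \textbf{Input:} Accuracy $\eta$, failure probability $\zeta$, initial value $B_0=0$
\For{$t=0,\dots,t_*-1$}
\State Draw $G_t\in\R^{\ell\times s}$ with independent $N(0,1/s)$ entries
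\State Compute $Z_t\gets(\widehat K-B_t)^{p-1}G_t$ and $\widehat KZ_t$
\State $B_t'\gets\argmin\{\|B-B_t\|: B\in\mathcal S,\ BZ_t=\widehat KZ_t\}$
\State $B_{t+1}\gets B_t+\frac1{8p}(B_t'-B_t)$
\EndFor
\State \textbf{Return:} The upper right $m\times d$ block $\Kt$ of $B_{t_*}$
\end{algorithmic}
\end{algorithm}

The feasible set in line 5 is compact and convex, and it contains $\widehat K$. Ties are broken by the smallest Frobenius norm. The problem is a semidefinite program, because $\||B|\|\le1$ means that $-M\le B\le M$ entrywise for some $M$ with $\|M\|\le1$.

\begin{theo}\label{th:learn}
If $\||K|\|\le1$, then the output of Algorithm~\ref{alg:learn} satisfies $\|K-\Kt\|\le\eta$ with probability at least $1-\zeta$. The number of evaluations is
\[
2p\,s\,t_*=O\Big(\eta^{-2}\log^4\frac{\ell}{\eta\zeta}\Big).
\]
\end{theo}

\begin{proof}
Line 4 requires $ps$ products with $\widehat K$, which gives the count. For the error, put $E_t=\widehat K-B_t$ and $\rho_t=\|E_t\|_{2p}$. Since $\ell^{1/(2p)}\le\sqrt2$, every $\ell\times\ell$ matrix satisfies $\|B\|\le\|B\|_{2p}\le\sqrt2\|B\|$. In particular, $\rho_0\le\sqrt2$.

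\medskip\noindent\textbf{Step 1:} We fix an event of probability at least $1-\zeta$.

Denote the columns of $E_t^{p-1}$ by $x_i$ and those of $E_t^p$ by $y_j$. They are independent of $G_t$. By Lemma~\ref{lem:gauss}(a) and a union bound, with probability at least $1-\zeta$ one has in every round
\begin{equation}\label{eq:JL}
|x_i^\top(I-G_tG_t^\top)y_j|\le\varepsilon\|x_i\|\|y_j\|\qquad\text{for all }1\le i,j\le\ell .
\end{equation}
From now on we assume \eqref{eq:JL}, fix a round and drop the index $t$ where possible.

\medskip\noindent\textbf{Step 2:} We show that $F:=\widehat K-B'$ is almost orthogonal to $E^{2p-1}$.

By construction, $FE^{p-1}G=0$. Since $E$ is symmetric, it follows that
\[
\tr(FE^{2p-1})=\tr\big(FE^{p-1}(I-GG^\top)E^p\big)=\sum_{i,j}F_{ji}\;x_i^\top(I-GG^\top)y_j .
\]
The matrix $F$ depends on $G$, but this causes no difficulty because \eqref{eq:JL} holds for all entries simultaneously. Both $\widehat K$ and $B'$ belong to $\mathcal S$, so $\||F|\|\le2$ and
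\[
|\tr(FE^{2p-1})|\le\varepsilon\sum_{i,j}|F_{ji}|\,\|x_i\|\|y_j\|\le2\varepsilon\|E^{p-1}\|_F\|E^p\|_F .
\]
Here $\|E^p\|_F=\rho^p$, while H\"older's inequality for the eigenvalues gives $\|E^{p-1}\|_F\le\ell^{1/(2p)}\rho^{p-1}\le\sqrt2\rho^{p-1}$. Therefore,
\begin{equation}\label{eq:orth}
|\tr(FE^{2p-1})|\le3\varepsilon\rho^{2p-1}.
\end{equation}

\medskip\noindent\textbf{Step 3:} We derive a recursive inequality for $\rho_t$.

Let $D=B'-B=E-F$ and $\lambda=1/(8p)$, so that $E_{t+1}=E-\lambda D$. As $\widehat K$ is feasible in line 5, one has $\|D\|\le\|E\|$, and hence $\|D\|_{2p}\le\sqrt2\rho$.

Suppose first that $\rho\ge12\varepsilon$. Then \eqref{eq:orth} implies
\[
\tr(E^{2p-1}D)=\rho^{2p}-\tr(FE^{2p-1})\ge\tfrac34\rho^{2p}.
\]
We expand $\tr(E-\lambda D)^{2p}$ and apply \eqref{eq:holder} to all terms with at least two factors $D$. With $x=2\sqrt2\,p\lambda=\sqrt2/4$, this gives
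\begin{align*}
\rho_{t+1}^{2p}
&\le\rho^{2p}-2p\lambda\tr(E^{2p-1}D)+\rho^{2p}\sum_{j=2}^{2p}\binom{2p}{j}(\sqrt2\lambda)^j\\
&\le\Big(1-\frac3{16}+e^x-1-x\Big)\rho^{2p}\le\frac9{10}\,\rho^{2p}.
\end{align*}
Thus $\rho_{t+1}\le e^{-1/(20p)}\rho_t$. If instead $\rho<12\varepsilon$, the triangle inequality gives $\rho_{t+1}\le(1+\sqrt2/8)\,12\varepsilon\le\eta$.

In both cases $\rho_{t+1}\le\max\{e^{-1/(20p)}\rho_t,\eta\}$. By induction, $\rho_t\le\max\{\sqrt2e^{-t/(20p)},\eta\}$, and we conclude that $\|K-\Kt\|\le\|E_{t_*}\|\le\rho_{t_*}\le\eta$.
\end{proof}

\begin{coro}\label{cor:learn}
Assume \ref{A1}, \ref{A4} and \ref{A5}. With $O(\eta^{-2}\log^4(\ell/(\eta\zeta)))$ evaluations one can construct a finite rank operator $\Kt\colon X\to Y$ such that $\|K-\Kt\|\le\eta$ with probability at least $1-\zeta$.
\end{coro}

\begin{proof}
Let $\chi_j\in X$ and $\chi_i'\in Y$ be the normalized characteristic functions of the sets in \ref{A5}. In these orthonormal systems, $\Pi_\Gamma K\Pi_\Omega$ has the matrix $(\langle\chi_i',K\chi_j\rangle)_{i,j}$. By \ref{A4}, its absolute value is bounded entrywise by the matrix of $\Pi_\Gamma K_0\Pi_\Omega$, which has norm at most one. A product with the matrix or its transpose costs one evaluation. It remains to apply Theorem~\ref{th:learn} with accuracy $\eta/2$.
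\end{proof}

\begin{remark}
The matrix need not be close to one of low rank or to a sparse one with a known pattern. Permutation matrices are admissible, and so are averages over the classes of unknown partitions. The assumption on $|K|$ enters only in Step 2 and in the feasibility of $\widehat K$.
\end{remark}

\section{A primal--dual algorithm with an approximate operator}\label{sect:pd}

In this section, we assume \ref{A1} and \ref{A2}, and we suppose that a known operator $\Kt$ satisfies
\begin{equation}\label{eq:E}
\|E\|\le\eta\le1,\qquad\text{where }E:=K-\Kt .
\end{equation}
Let $H\colon Y\to\R\cup\{+\infty\}$ be a proper, convex and lower semicontinuous data fidelity. The Lagrangian of the problem $\inf_u R(u)+H(Ku)$ is
\[
\Lag(u,v)=R(u)+\langle Ku,v\rangle-H^*(v).
\]
We treat $\Kt$ implicitly and $E$ explicitly, so that the step sizes are restricted only by $\eta$. The ingredients of this construction are known. The extrapolation is that of Malitsky and Tam \cite{MT}, and the step-size rule is that of the accelerated PDHG method \cite{CP}; see also \cite{HA}. We give the analysis in full because we need its precise dependence on $\eta$.

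\begin{algorithm}[H]
\caption{Primal--dual algorithm with an approximate operator}
\label{alg:pd}
\begin{algorithmic}[1]
\State \textbf{Input:} Operator $\Kt$, accuracy $\eta$, modulus $\gamma$
\State \textbf{Initialization:} $u^{-1}=u^0=0$, $v^{-1}=v^0=0$, $\tau_0=\sigma_0=\frac1{2\eta}$, $\theta_0=1$
\For{$k=0,1,2,\dots$}
\State $\tilde u^k\gets u^k+\theta_k(u^k-u^{k-1})$, \quad $\tilde v^k\gets v^k+\theta_k(v^k-v^{k-1})$
\State Compute $E\tilde u^k$ and $E^*\tilde v^k$, and let $(u^{k+1},v^{k+1})$ be the saddle point of
\[
R(u)+\langle\Kt u,v\rangle-H^*(v)+\langle E^*\tilde v^k,u\rangle+\langle E\tilde u^k,v\rangle+\frac{\|u-u^k\|^2}{2\tau_k}-\frac{\|v-v^k\|^2}{2\sigma_k}
\]
\State $\theta_{k+1}\gets1/\sqrt{1+\gamma\tau_k}$, \quad $\tau_{k+1}\gets\theta_{k+1}\tau_k$, \quad $\sigma_{k+1}\gets\sigma_k/\theta_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Each iteration costs two evaluations. The saddle point exists and is unique, since it is given by a resolvent of the maximally monotone operator $(u,v)\mapsto(\partial R(u)+\Kt^*v,\ \partial H^*(v)-\Kt u)$. We consider the ergodic averages
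\[
\overline u^n:=\frac1{T_n}\sum_{k=0}^{n-1}\sigma_ku^{k+1},\qquad
\overline v^n:=\frac1{T_n}\sum_{k=0}^{n-1}\sigma_kv^{k+1},\qquad
T_n:=\sum_{k=0}^{n-1}\sigma_k .
\]
Put $a_k:=\sigma_k/\tau_k$. The step-size rule gives $\tau_k\sigma_k=1/(4\eta^2)$, and therefore
\begin{equation}\label{eq:steps}
\sigma_k=\frac{\sqrt{a_k}}{2\eta},\qquad a_{k+1}=a_k+\gamma\sigma_k,\qquad a_k=1+\gamma T_k .
\end{equation}

\begin{lemma}\label{lem:T}
Let $k_0=\lceil\log_2(1/\eta)\rceil$. Then $T_n\ge\frac n{2\eta}$ for all $n$, and $T_n\ge\frac{\gamma(n-k_0)^2}{32\eta^2}$ for $n\ge k_0$.
\end{lemma}

\begin{proof}
The first bound follows from $a_k\ge1$. For the second one, let $\gamma>0$, $\omega_k=\sqrt{a_k}$ and $q=\gamma/(2\eta)$. Then $\omega_{k+1}^2=\omega_k^2+q\omega_k$, so $\omega_{k+1}\le\omega_k+q/2$ and
\[
\omega_{k+1}-\omega_k=\frac{q\omega_k}{\omega_k+\omega_{k+1}}\ge\frac{q\omega_k}{2\omega_k+q/2}\ge\min\Big\{\omega_k,\frac q4\Big\}.
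\]
Starting from $\omega_0=1$, the sequence at least doubles until it reaches $q/4$. As $q/4\le2^{k_0}$, we obtain $\omega_k\ge\frac q4(k-k_0+1)$ for $k\ge k_0$. Summing $\sigma_k=\omega_k/(2\eta)$ gives the claim.
\end{proof}

\begin{theo}\label{th:gap}
Assume \ref{A1}, \ref{A2} and \eqref{eq:E}. For all $u\in\dom R$, $v\in\dom H^*$ and $n\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=0}^{n-1}\sigma_k\big(\Lag(u^{k+1},v)-\Lag(u,v^{k+1})\big)+\frac14\|v^n-v\|^2\le\frac{\|u\|^2+\|v\|^2}2 .
\end{equation}
In particular,
\begin{equation}\label{eq:gap}
\Lag(\overline u^n,v)-\Lag(u,\overline v^n)\le\frac{\|u\|^2+\|v\|^2}{2T_n}.
\end{equation}
\end{theo}

\begin{proof}
We write $w=(u,v)$, $w^k=(u^k,v^k)$ and $\Delta_k=w^k-w^{k-1}$, and we define
\[
|w|_k^2=a_k\|u\|^2+\|v\|^2,\qquad Sw=(E^*v,-Eu).
\]
Set $\sigma_{-1}=\sigma_0$ and $a_{-1}=a_0$. The norms $|\cdot|_k$ are nondecreasing in $k$. By \eqref{eq:E} and \eqref{eq:steps}, all pairs $w',w''$ satisfy
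\begin{equation}\label{eq:skew}
\sigma_k|\langle Sw',w''\rangle|\le\frac{\sqrt{a_k}}2\big(\|v'\|\|u''\|+\|u'\|\|v''\|\big)\le\frac14|w'|_k^2+\frac14|w''|_k^2 .
\end{equation}

\medskip\noindent\textbf{Step 1:} We estimate one iteration. The optimality conditions for line 5 read
\begin{align*}
\frac{u^k-u^{k+1}}{\tau_k}-K^*v^{k+1}+E^*(v^{k+1}-\tilde v^k)&\in\partial R(u^{k+1}),\\
\frac{v^k-v^{k+1}}{\sigma_k}+Ku^{k+1}-E(u^{k+1}-\tilde u^k)&\in\partial H^*(v^{k+1}).
\end{align*}
We test them with $u^{k+1}-u$ and $v^{k+1}-v$, and use the $\gamma$-strong convexity of $R$ and the convexity of $H^*$. After multiplication by $\sigma_k$, the three-point identity and $a_{k+1}=a_k+\gamma\sigma_k$ give
\begin{align*}
\sigma_k\big(\Lag(u^{k+1},v)-\Lag(u,v^{k+1})\big)\le{}&\frac12|w^k-w|_k^2-\frac12|w^{k+1}-w|_{k+1}^2-\frac12|\Delta_{k+1}|_k^2\\
&+\sigma_k\langle S(\Delta_{k+1}-\theta_k\Delta_k),w^{k+1}-w\rangle .
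\end{align*}

\medskip\noindent\textbf{Step 2:} We obtain a telescoping sum. Let $r_k=\sigma_{k-1}\langle S\Delta_k,w^k-w\rangle$. Since $\theta_k\sigma_k=\sigma_{k-1}$, the last term above equals $r_{k+1}-r_k-\sigma_{k-1}\langle S\Delta_k,\Delta_{k+1}\rangle$. By \eqref{eq:skew}, it is at most
\[
r_{k+1}-r_k+\frac14|\Delta_k|_{k-1}^2+\frac14|\Delta_{k+1}|_k^2 .
\]
Hence $\sigma_k(\Lag(u^{k+1},v)-\Lag(u,v^{k+1}))\le\En_k-\En_{k+1}$, where
\[
\En_k:=\frac12|w^k-w|_k^2-r_k+\frac14|\Delta_k|_{k-1}^2 .
\]
We have $\En_0=\frac12(\|u\|^2+\|v\|^2)$, and \eqref{eq:skew} shows that $\En_n\ge\frac14|w^n-w|_n^2$. Summation proves \eqref{eq:sum}. Inequality \eqref{eq:gap} follows because $\Lag$ is convex in $u$ and concave in $v$.
\end{proof}

\section{Morozov and equality constrained regularization}\label{sect:particular}

We now assume in addition \ref{A3} and apply Algorithm~\ref{alg:pd} to the two problems in \eqref{eq:two}. In both cases we use \eqref{eq:gap} with $u=u\de$ and $v=v\de+e$, where $e$ is a unit vector with $\langle e,K\overline u^n-f\rangle=\|K\overline u^n-f\|$. Then $\|u\de\|^2+\|v\|^2\le5$, and
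\begin{equation}\label{eq:err}
R(\overline u^n)-R(u\de)+\langle K\overline u^n-f,v\rangle=D_R(\overline u^n,u\de)+\|K\overline u^n-f\|=:\mathrm{err}_n .
\end{equation}

\subsection{The equality constraint case}

Here $H^*(v)=\langle f^\delta,v\rangle$. As in \cite{MBR}, the propagation of the noise is controlled through the dual iterates.

\begin{lemma}\label{lem:eq}
For the equality constraint, $\mathrm{err}_n\le\frac5{2T_n}+3\delta+4\delta^2T_n$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\mu=\max_{1\le j\le n}\|v^j-v\de\|$. For $0\le k<n$,
\[
\Lag(u^{k+1},v\de)-\Lag(u\de,v^{k+1})=D_R(u^{k+1},u\de)+\langle f-f^\delta,v\de-v^{k+1}\rangle\ge-\delta\mu .
\]
Applying \eqref{eq:sum} at $(u\de,v\de)$ and at the index where the maximum is attained, we get $\mu^2/4\le1+\delta T_n\mu$. Thus $\mu\le2+4\delta T_n$. For $v=v\de+e$,
\[
\Lag(\overline u^n,v)-\Lag(u\de,\overline v^n)=\mathrm{err}_n+\langle f-f^\delta,v-\overline v^n\rangle\ge\mathrm{err}_n-\delta(1+\mu),
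\]
and \eqref{eq:gap} gives the claim.
\end{proof}

\subsection{The inequality constraint case}

For Morozov regularization, $H^*(v)=\langle f^\delta,v\rangle+\delta\|v\|$.

\begin{lemma}\label{lem:mor}
For the inequality constraint, $\mathrm{err}_n\le\frac5{2T_n}+4\delta$ for all $n\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:ip}, $\Lag(u\de,\overline v^n)\le R(u\de)$ and $\Lag(\overline u^n,v)\ge R(\overline u^n)+\langle K\overline u^n-f,v\rangle-2\delta\|v\|$. Since $\|v\|\le2$, the claim follows from \eqref{eq:gap} and \eqref{eq:err}.
\end{proof}

\subsection{The number of operator evaluations}

In both cases we stop at the first index $n_\delta$ with $T_{n_\delta}\ge1/\delta$. Recall the definition \eqref{eq:Lambda} of $\Lambda$.

\begin{theo}\label{th:main}
Assume \ref{A1}--\ref{A3}, choose either constraint in \eqref{eq:two}, and consider the estimate
\begin{equation}\label{eq:goal}
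D_R(\overline u^{n_\delta},u\de)+\|K\overline u^{n_\delta}-f\|\le14\delta .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item With $\Kt=0$ and $\eta=1$, Algorithm~\ref{alg:pd} achieves \eqref{eq:goal} with $O(\Lambda^{1/2})$ evaluations.
\item Assume also \ref{A4}, and \ref{A5} with $\eta=\Lambda^{-1/6}$. Let $\zeta\in(0,1)$, and let $\Kt$ be given by Corollary~\ref{cor:learn}. Then Algorithm~\ref{alg:pd} achieves \eqref{eq:goal} with probability at least $1-\zeta$. The total number of evaluations, including the construction of $\Kt$, is
\[
O\Big(\Lambda^{1/3}\log^4\frac{\ell\Lambda}{\zeta}\Big).
\]
\end{enumerate}
The implied constants are absolute. In (ii), the leading factor is $\delta^{-2/3}$ for $\gamma=0$ and $\delta^{-1/3}$ for $\gamma=1$.
\end{theo}

\begin{proof}
Since $1\le\Lambda\le\delta^{-2}$, we have $\sqrt\delta\le\eta\le1$ in both cases. Lemma~\ref{lem:T} shows that $T_n\ge1/\delta$ as soon as $n\ge2\eta/\delta$, or as soon as $\gamma>0$ and $n\ge k_0+\eta\sqrt{32/(\gamma\delta)}$. Therefore,
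\[
n_\delta\le\lceil\log_2(1/\eta)\rceil+\lceil6\eta\sqrt\Lambda\rceil .
\]
Moreover, $T_{n_\delta-1}<1/\delta$, so \eqref{eq:steps} yields $\sigma_{n_\delta-1}\le\sqrt{2/\delta}/(2\eta)\le1/\delta$. Thus $1/\delta\le T_{n_\delta}\le2/\delta$. Whenever \eqref{eq:E} holds, Lemmas~\ref{lem:eq} and~\ref{lem:mor} now give \eqref{eq:goal}.

In case (i), inequality \eqref{eq:E} is part of \ref{A1}. In case (ii), it holds with probability at least $1-\zeta$ by Corollary~\ref{cor:learn}. The count follows from $\eta^{-2}=\eta\sqrt\Lambda=\Lambda^{1/3}$.
\end{proof}

\begin{remark}
The additive noise model is not essential. Let $H$ be the indicator function of any closed convex set $\mathcal C\subset Y$ that contains $f$, for instance a sublevel set of the Kullback--Leibler discrepancy. Then $\Lag(u\de,\overline v^n)\le R(u\de)$, and \eqref{eq:gap} at $(u\de,v\de)$ gives
\[
D_R(\overline u^n,u\de)\le\frac1{T_n}+\sup_{z\in\mathcal C}\langle v\de,z-f\rangle .
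\]
The first term is at most $\delta$ after the number of evaluations stated in Theorem~\ref{th:main}.
\end{remark}

\begin{remark}
The gain is also present in quadratic Tikhonov regularization. Let $\alpha\in(0,1]$ and let \eqref{eq:E} hold with $\eta=\alpha^{1/6}$. For $M=\Kt^*\Kt+\eta^2I$, the triangle inequality gives
\[
\frac{\alpha}{3\eta^2}M\le K^*K+\alpha I\le3M
\]
in the sense of quadratic forms. Preconditioned by $M$, the operator $K^*K+\alpha I$ has condition number at most $9\alpha^{-2/3}$. Under \ref{A1}, \ref{A4} and \ref{A5}, Corollary~\ref{cor:learn} and the conjugate gradient method thus solve the Tikhonov equation with $\alpha^{-1/3}$ evaluations, up to logarithmic factors. The usual bound without preconditioning is of order $\alpha^{-1/2}$.
\end{remark}

\section{Lower bounds}\label{sect:lower}

The next theorem shows that both parts of Theorem~\ref{th:main} are sharp, the second one up to logarithms. It places no restriction on the auxiliary computations of a method, and it does not require a small residual.

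\begin{theo}\label{th:lower}
For every $C\ge1$ there are $c,\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$ and $\gamma\in[0,1]$. Consider the problems that satisfy \ref{A1}--\ref{A3} with $K\in\R^{m\times d}$ and $m+d\le\Lambda$. Say that a method solves such a problem if its output $u$ satisfies $D_R(u,u\de)\le C\delta$, with probability at least $2/3$ in the randomized case. Suppose that a method uses at most $n$ evaluations.
\begin{enumerate}[label=(\roman*)]
\item If it is deterministic and solves all problems with entrywise nonnegative $K$, then $n\ge c\Lambda^{1/2}$.
\item If it is randomized and solves all problems, then $n\ge c\Lambda^{1/2}$.
\item If it is randomized and solves all problems with entrywise nonnegative $K$, then $n\ge c(\Lambda/\log\Lambda)^{1/3}$.
\end{enumerate}
\end{theo}

Note that $\Lambda\ge1/\delta_0$, so we may assume that $\Lambda$ is large. All three proofs use the same family of problems. For a matrix $A$ with $\|A\|\le1$, a vector $b$ and a number $\gamma'>0$ with $\gamma'\ge\gamma$, let
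\begin{equation}\label{eq:proj}
K=A,\qquad R(u)=\frac{\gamma'}2\|u-b\|^2,\qquad f=f^\delta=0,\qquad u\de=\Pi_{\ker A}\,b,
\end{equation}
where $\Pi_V$ denotes the orthogonal projection onto a subspace $V$. The source condition reads $A^\top v\de=\gamma'(b-u\de)$. If $\|u\de\|\le1$ and such a $v\de$ with $\|v\de\|\le1$ exists, then \ref{A1}--\ref{A3} hold. To solve the problem means to find $u$ with
\begin{equation}\label{eq:radius}
\|u-u\de\|\le\varrho:=\sqrt{2C\delta/\gamma'} .
\end{equation}

\begin{lemma}\label{lem:double}
Let $M$ be a known matrix with $\|M\|\le1$, and suppose that $|A|\le M$ entrywise. Then problem \eqref{eq:proj} reduces to a problem with a nonnegative matrix of twice the dimensions. The reduction preserves \ref{A1}--\ref{A3}, the number of evaluations and the bound \eqref{eq:radius}.
\end{lemma}

\begin{proof}
The matrix
\[
K=\frac12\begin{pmatrix}M+A&M-A\\M-A&M+A\end{pmatrix}
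\]
is nonnegative. It acts as $M$ on vectors $(x,x)$ and as $A$ on vectors $(x,-x)$, so $\|K\|\le1$. An evaluation of $K$ or $K^\top$ can be simulated by one evaluation of $A$ or $A^\top$. With the isometries $Jx=(x,-x)/\sqrt2$, replace $b,u\de,v\de$ by $Jb,Ju\de,Jv\de$. An output $u$ for the new problem satisfies $\|J^\top u-u\de\|\le\|u-Ju\de\|$.
\end{proof}

\subsection{Deterministic methods}

We adapt the resisting oracle of Nemirovsky and Yudin \cite{NY,Nem}. To keep the matrix dominated by a fixed contraction, the hidden vectors are chosen flat and with disjoint supports.

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $N=2(n+1)$, and suppose that $N\le\sqrt\Lambda/(20C)$. We construct a problem on which the method fails.

\medskip\noindent\textbf{Step 1:} We describe the matrices. Split $N^2$ coordinates into blocks $I_0,\dots,I_{N-1}$ of size $N$. Call a unit vector \emph{flat on $I_t$} if it is supported on $I_t$ and its entries are at most $\sqrt{2/N}$ in absolute value.

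Given at most $N/2$ vectors, there is a flat vector on $I_t$ orthogonal to all of them. Indeed, intersect the cube $[-1,1]^{I_t}$ with their orthogonal complement. An extreme point of this polytope has at least $N/2$ entries equal to $\pm1$, and we normalize it.

For vectors $\varphi_t$ that are flat on $I_t$, set
\[
A=\frac14\sum_{t=1}^{N-1}\varphi_t(\varphi_t-\varphi_{t-1})^\top,\qquad
M=\frac1{2N}\sum_{t=1}^{N-1}\mathbf 1_{I_t}(\mathbf 1_{I_t}+\mathbf 1_{I_{t-1}})^\top .
\]
Then $|A|\le M$. All row and column sums of $M$ are at most one, so $\|M\|\le1$. Hence Lemma~\ref{lem:double} applies, with $m+d=4N^2\le\Lambda$.

\medskip\noindent\textbf{Step 2:} We check the source condition. Let $\gamma'=\max\{\gamma,5C\delta\}$, $\rho=\sqrt{5C\delta/\gamma'}\le1$ and $b=\rho\sqrt N\varphi_0$. The vectors
\[
u\de=\frac\rho{\sqrt N}\sum_{t=0}^{N-1}\varphi_t,\qquad
v\de=-4\gamma'\rho\sqrt N\sum_{t=1}^{N-1}\Big(1-\frac tN\Big)\varphi_t
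\]
satisfy $Au\de=0$ and $A^\top v\de=\gamma'(b-u\de)$. Moreover, $\|u\de\|=\rho$. Since $\delta\gamma'\le5C/\Lambda$, one also has $\|v\de\|\le4\gamma'\rho N\le20CN/\sqrt\Lambda\le1$.

\medskip\noindent\textbf{Step 3:} We choose the vectors $\varphi_t$. Fix $\varphi_0$ in advance. When the method submits its $t$-th argument $q_t$, choose $\varphi_t$ orthogonal to $q_1,\dots,q_t$. All later vectors will be orthogonal to $q_t$ as well. Thus both $Aq_t$ and $A^\top q_t$ are already determined by $\varphi_0,\dots,\varphi_t$, and the evaluation can be answered consistently.

After the method has returned $u$, choose $\varphi_{n+1},\dots,\varphi_{N-1}$ orthogonal to $q_1,\dots,q_n$ and $u$. These are $N/2$ vectors, so $\|u-u\de\|^2\ge\rho^2/2>\varrho^2$. This contradicts \eqref{eq:radius}, and hence $2(n+1)>\sqrt\Lambda/(20C)$.
\end{proof}

\subsection{Randomized methods}

Following the idea of \cite{BHSW}, we use that the unexplored part of a Gaussian matrix remains Gaussian. The next lemma allows evaluations of both the matrix and its transpose.

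\begin{lemma}\label{lem:kernel}
Let $r=300$, let $N\ge2r$ be even, and let $A\in\R^{(N-r)\times N}$ be standard Gaussian. Suppose that a randomized procedure makes at most $N/2-r$ evaluations of $A$ or $A^\top$ and returns an $r$-dimensional subspace $Z\subset\R^N$. Then the event
\begin{equation}\label{eq:good}
\|\Pi_{\ker A}\,x\|\le\frac12\|x\|\qquad\text{for all }x\in Z^\perp
\end{equation}
has probability at most $1/5$.
\end{lemma}

\begin{proof}
We condition on the internal randomness of the procedure, and we let it also evaluate $A$ on a basis of $Z$.

\medskip\noindent\textbf{Step 1:} We identify many unexplored directions. Let $V\supset Z$ be the span of the arguments of $A$, and let $U$ be the span of the arguments of $A^\top$. Each answer is a linear function of $A$ that is selected on the basis of earlier answers. By induction, the law of $A$ given all answers is therefore the standard Gaussian law on the affine space of consistent matrices. In other words,
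\[
A=\overline A+\Pi_{U^\perp}A'\,\Pi_{V^\perp},\qquad
\overline A=\Pi_UA+A\Pi_V-\Pi_UA\Pi_V ,
\]
in distribution, where $\overline A$ is determined by the answers and $A'$ is an independent standard Gaussian matrix.

The space $V+A^\top U$ is determined by the answers and has dimension at most $N/2$. Choose orthonormal vectors $x_1,\dots,x_{N/2}$ in its orthogonal complement, depending only on the answers. Then $x_j\in Z^\perp$ and $\overline Ax_j=0$. Given the answers, $Ax_j$ is thus a standard Gaussian vector in $U^\perp$, independent of the restriction of $A$ to $x_j^\perp$.

The image of $Z^\perp\cap x_j^\perp$ under $A$ has dimension less than $N-r$. Choose a unit vector $\nu_j$ orthogonal to this image, depending only on the answers and on the restriction of $A$ to $x_j^\perp$. Then $h_j:=\langle\nu_j,Ax_j\rangle$ satisfies $\mathbb Eh_j^2\le1$. By Markov's inequality and Lemma~\ref{lem:gauss}(b), with probability at least $4/5$ we have
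\begin{equation}\label{eq:markov}
\sum_{j=1}^{N/2}h_j^2\le5N\qquad\text{and}\qquad\|A^+\|_F^2\le\frac{10N}{299}.
\end{equation}

\medskip\noindent\textbf{Step 2:} We show that \eqref{eq:good} and \eqref{eq:markov} are incompatible. Assume both. The restriction $A_Z\colon Z^\perp\to\R^{N-r}$ of $A$ is injective by \eqref{eq:good}, and hence bijective. If $x=A_Z^{-1}y$, then $\|A^+y\|^2=\|x\|^2-\|\Pi_{\ker A}x\|^2\ge\frac34\|x\|^2$. Consequently,
\[
\|A_Z^{-1}\|_F^2\le\frac43\|A^+\|_F^2\le\frac{40N}{897}<\frac N{20}.
\]
On the other hand, the choice of $\nu_j$ gives $A_Z^*\nu_j=h_jx_j$. Thus $h_j\ne0$ and $\|(A_Z^*)^{-1}x_j\|=1/|h_j|$. By the Cauchy--Schwarz inequality,
\[
\|A_Z^{-1}\|_F^2\ge\sum_{j=1}^{N/2}\frac1{h_j^2}\ge\frac{(N/2)^2}{5N}=\frac N{20},
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii) and (iii)]
We show that a method with too few evaluations would contradict Lemma~\ref{lem:kernel}. Let $r=300$. The constants $C_1,C_2,C_3$ below depend only on $C$.

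\medskip\noindent\textbf{Step 1:} We define random problems. Let $A_0\in\R^{(N-r)\times N}$ be standard Gaussian, with a large even $N$ to be chosen, and put $A=\kappa A_0$, where
\[
\kappa=\frac1{3\sqrt N}\ \text{ in case (ii)},\qquad
\kappa=\frac1{N\sqrt{2\ln(200N^2)}}\ \text{ in case (iii)}.
\]
In case (ii), $\|A\|\le1$ with probability at least $0.99$ by Lemma~\ref{lem:gauss}(b). In case (iii), a union bound shows that, with probability at least $0.99$, all entries of $A$ are at most $1/N$ in absolute value. We then use Lemma~\ref{lem:double} with the matrix $M$ whose entries all equal $1/N$.

Let $G=(g_1,\dots,g_r)\in\R^{N\times r}$ be an independent standard Gaussian matrix. Let the columns of $O\in\R^{N\times r}$ be an orthonormal basis of $\ker A$, chosen as a function of $A$. Then $O^\top G$ is a standard Gaussian $r\times r$ matrix. Hence there is an absolute constant $s_0>0$ such that each of the following holds with probability at least $0.99$:
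\begin{equation}\label{eq:events}
\sigma_{\min}(O^\top G)\ge s_0,\qquad\|O^\top G\|_F\le10r,\qquad\|(A_0^+)^\top G\|_F\le15\sqrt N .
\end{equation}
The last two bounds follow from Markov's inequality, because the expected squares are $r^2$ and $r(N-r)/(r-1)\le2N$.

For $i=1,\dots,r$, consider problem \eqref{eq:proj} with $b=\beta g_i$, where
\[
\beta=\frac{6\sqrt r\,\varrho}{s_0}=C_1\sqrt{\frac\delta{\gamma'}},\qquad
\gamma'=\max\{\gamma,C_2\delta\},\qquad C_2=\max\{1,(10rC_1)^2\}.
\]
The solution is $u_i\de=\beta OO^\top g_i$, and $v_i\de=\gamma'\beta\kappa^{-1}(A_0^+)^\top g_i$ is a source element. Since $\delta\gamma'\le C_2/\Lambda$, the bounds \eqref{eq:events} imply
\[
\|u_i\de\|\le10r\beta\le1,\qquad\|v_i\de\|\le\frac{C_3}\kappa\sqrt{\frac N\Lambda}.
\]
Let $N$ be the largest even integer for which the last expression is at most one. Up to factors depending on $C$, it equals $\Lambda^{1/2}$ in case (ii) and $(\Lambda/\log\Lambda)^{1/3}$ in case (iii). For large $\Lambda$ we have $2r\le N\le\Lambda/4$. Thus, with probability at least $0.96$, the bounds \eqref{eq:events} hold and all $r$ problems are among those that the method solves.

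\medskip\noindent\textbf{Step 2:} We approximate the kernel. Run the method $L=\lceil18\ln(100r)\rceil$ times independently on each problem. For each $i$, select an output $u_i$ that lies within distance $2\varrho$ of more than half of the $L$ outputs, or any output if there is none. This way of boosting the success probability is standard \cite{NY}.

On the event from Step 1, Hoeffding's inequality shows that more than half of the outputs satisfy \eqref{eq:radius}, except with probability at most $e^{-L/18}\le1/(100r)$. In that case $\|u_i-u_i\de\|\le3\varrho$. Altogether, with probability at least $0.95$, the bounds \eqref{eq:events} hold and the matrix $W=\beta^{-1}(u_1,\dots,u_r)$ satisfies
\[
\|W-OO^\top G\|\le\frac{3\sqrt r\,\varrho}\beta=\frac{s_0}2 .
\]
Let $Z$ be an $r$-dimensional subspace containing $u_1,\dots,u_r$. For $x\in Z^\perp$ we get
\[
s_0\|O^\top x\|\le\|G^\top OO^\top x\|=\|(OO^\top G-W)^\top x\|\le\frac{s_0}2\|x\|,
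\]
which is \eqref{eq:good}.

This procedure uses at most $rLn$ evaluations of $A_0$ or $A_0^\top$, and it succeeds with probability greater than $1/5$. Lemma~\ref{lem:kernel} therefore forces $rLn>N/2-r$. Since $r$ and $L$ are absolute constants, both claims follow.
\end{proof}

\begin{remark}
The power $\eta^{-2}$ in Theorem~\ref{th:learn} is optimal, even for nonnegative matrices. Suppose that $\eta^{-a}$ evaluations sufficed for some $a\in[1,2)$, up to logarithmic factors. The proof of Theorem~\ref{th:main} with $\eta=\Lambda^{-1/(2a+2)}$ would then give a count of $\Lambda^{a/(2a+2)}$ up to logarithmic factors, in contradiction with Theorem~\ref{th:lower}(iii).
\end{remark}

\section*{Conclusions}

We have determined how many operator evaluations are needed for convex regularization under the standard source condition. The counts $\delta^{-1}$ and $\delta^{-1/2}$ of the Condat--V\~u and accelerated PDHG methods are optimal among deterministic methods, even for nonnegative matrices. For general matrices they are also optimal among randomized methods. For positive operators, randomization lowers them to $\delta^{-2/3}$ and $\delta^{-1/3}$. These counts are optimal up to factors that are logarithmic in $1/\delta$ and in the size of the discretization.

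Our method is not designed to be fast in terms of arithmetic operations, and a version without semidefinite programs would be of practical interest. The exact logarithmic factors remain open. It is also natural to ask whether a similar gain is possible in the entropic $L^1$ setting of \cite{MBR} with a Kullback--Leibler fidelity.

\end{document}
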